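# Provable Limits of Robust Conformal Training with Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

RSCP+ (Yan et al., 2024) certifies conformal prediction against $\ell_2$ perturbations of size $\epsilon$ by averaging a base score over $N$ noisy inputs, and shrinks its sets by transforming or retraining that score. We determine how far such changes can go in the worst case over distributions on $m$ labeled points at mutual distance at least $c\epsilon$.

For fixed $c\ge2$, RSCP+ with the best base score and noise level needs $N=m^{2/(\sqrt2c-1)^2+o(1)}$ samples. This many give essentially singleton sets, while polynomially fewer give asymptotically no advantage over ignoring the input. Next, consider any valid black-box method whose test-time queries are independent draws from prespecified, possibly input-dependent, distributions. However its model is trained, it needs $m^{1/(2c^2+4)-o(1)}$ forward passes in total, provided the dimension is $\omega(\log m)$ and the calibration size and output bit length are $m^{o(1)}$. Gaussian noise attains the exponent $1/(\sqrt2c-1)^2$. So for large $c$, independent noise can halve the exponent of RSCP+ and do essentially no better.

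Finally, independence cannot be dropped. On bounded data, two correlated Gaussian samples per test input match any robust predictor with slightly larger radius and coverage, using an impractically large base score.

## 1 Introduction

Robust conformal prediction asks for a set of labels that covers the truth even when the test input has been perturbed:

$$\mathbb P[y_{n+1}\in C(\tilde x_{n+1})]\ge1-\alpha,\qquad \|\tilde x_{n+1}-x_{n+1}\|_2\le\epsilon. \tag{1}$$

With $K$ classes, average size $(1-\alpha)K$ is available for free: return all labels with probability $1-\alpha$ and none otherwise. A method is useful only if it does better.

Gendler et al. (2022) obtained (1) from randomized smoothing, assuming exact expectations. Yan et al. (2024) made the guarantee hold with $N$ Monte Carlo samples. Their method, RSCP+, returned every label when run with standard scores. They restored efficiency by changing the base score, through a post-training transformation (PTT) or robust conformal training (RCT). Later methods use sharper certificates and fewer samples (Zargarbashi et al., 2024, 2025; Zargarbashi & Bojchevski, 2025).

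This raises a question: if a good robust predictor exists, can a sufficiently well-trained base score always realize it with a modest number of samples? A negative answer must defeat *every* base score, including one designed with full knowledge of the data distribution and the certificate.

We answer the question on $m$ points at mutual distance at least $c\epsilon$, where an exact robust predictor returns singletons on clean inputs. Our contributions are:

1. **The exact exponent for RSCP+ (Sec. 3).** For fixed $c\ge2$, the best base score needs $m^{2/(\sqrt2c-1)^2+o(1)}$ samples in the worst case. This limits PTT, RCT and any replacement for them. A different use of the same Gaussian samples halves the exponent.
2. **A lower bound for all independent noise (Sec. 4).** No choice of training, calibration, aggregation and prespecified independent test noise brings the exponent below $1/(2c^2+4)$. This holds in dimension $\omega(\log m)$, with calibration size and output bit length $m^{o(1)}$. It matches the halved exponent up to a factor $1+O(1/c)$.
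3. **An example beyond independence (Sec. 5).** On bounded data, with arbitrarily small slack in radius and coverage, two correlated Gaussian samples per test input suffice. The calibration cost is independent of $m$ and of the dimension.

## 2 Background and related works

### 2.1 Black-box robust conformal prediction

A *method* accesses a base model $f$ on $\mathbb R^d$ only through forward passes. It calibrates on $n\ge1$ i.i.d. examples from a distribution $P$ on $\mathbb R^d\times[K]$, and then outputs a set $C(x)$ for a test input $x$.

The method is *valid* if (1) holds for every $P$, every $f$ and every attack. An attack is a possibly randomized map $(x,y)\mapsto\tilde x$ with $\|\tilde x-x\|_2\le\epsilon$. It may depend on $P$ and $f$, but it sees neither the calibration sample nor the method's randomness. All maps are Borel, and logarithms are natural.

Efficiency is measured on clean inputs:

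$$\mathrm{Size}(P,f)=\mathbb E\,|C(x_{n+1})|.$$

For $c>1$, put $\Delta=c\epsilon$. Let $\mathcal P(m,c)$ be the class of distributions on at most $m$ labeled points whose inputs are pairwise at least $\Delta$ apart. For such a distribution, returning the labels of all support points within $\epsilon$ of the input gives perfect robust coverage and clean size one. We study $\inf_f\mathrm{Size}(P,f)$, the best that any training procedure could achieve.

### 2.2 RSCP+

Let $S(x,k)\in[0,1]$ be a base score, let $\delta\sim\mathcal N(0,\sigma^2I)$, and put $r=\epsilon/\sigma$. Define

$$S_{\rm RS}(x,k)=\mathbb E\,S(x+\delta,k),\qquad \Psi_r(p)=\Phi(\Phi^{-1}(p)+r),$$

with $\Psi_r(p)=1$ for $p\ge1$. The function $\Psi_r$ is nondecreasing and concave. For all $r\ge0$, the Gaussian smoothing inequality (Cohen et al., 2019; Salman et al., 2019) states that

$$\|x'-x\|_2\le r\sigma\ \Longrightarrow\ S_{\rm RS}(x',k)\le\Psi_r(S_{\rm RS}(x,k)). \tag{2}$$

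Let $\hat S$ be the average of $S$ over $N$ independent noisy copies. Choose $0<\beta<\alpha/2$ and set $b=\sqrt{\log(1/\beta)/(2N)}$. Let $\tau$ be the $\lceil(1-\alpha+2\beta)(n+1)\rceil$-th smallest calibration value of $\hat S$, or $\infty$ if this rank exceeds $n$. RSCP+ returns

$$C(x)=\{k:\hat S(x,k)-b\le\Psi_r(\tau+b)\}. \tag{3}$$

Yan et al. (2024, Corollary 2) prove that this method is valid.

### 2.3 Known limits of smoothing

Blum et al. (2020) and Yang et al. (2020) lower-bound the noise needed by certificates that use only smoothed probabilities. Saremi & Srivastava (2020) note that Gaussian noise has norm about $\sigma\sqrt d$ but certifies only a few $\sigma$ in practice. Głuch & Urbanke (2019) give a distribution on which smoothing harms a given classifier. Gao et al. (2020) and Pal & Sulam (2023) study the accuracy of noise-augmented training.

These results leave room for richer certificates paired with specially trained models. Ettedgui et al. (2022) show that several noise distributions can bypass the known limits, and suggest choosing the classifier to ease certification. Theorem 2 bounds the sampling cost of that route too. To our knowledge, it is the first sample lower bound that holds simultaneously for all training procedures, independent noises and aggregation rules.

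Its closest technical precedent is in near neighbor search (Motwani et al., 2007; Panigrahy et al., 2010), from which we take correlated random instances, small-set expansion and cell sampling. The general bounds of Panigrahy et al. are space bounds that weaken exponentially with the number of probes. Our model has unlimited space, and the coverage guarantee supplies the constraint instead.

## 3 Challenge 1: the best base score for RSCP+

**Intuition.** The correction $b$ in (3) makes every set trivial unless $r\le2\sqrt{\log N}$. A small budget therefore forces large noise. Once the noise hides which of the $m$ points was observed, no score can recover the label.

**Theorem 1.** *Fix $K\ge2$, $\alpha\in(0,1)$ and $c\ge2$. Put $\lambda=\sqrt2c-1$ and let $m\to\infty$.*

*(a) There are distributions $P_m\in\mathcal P(m,c)$ on $\mathbb R^m$ with the following property. For every fixed $s<2/\lambda^2$ and $N\le m^s$, RSCP+ has*

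$$\mathrm{Size}(P_m,S)\ge(1-\alpha-o(1))K,$$

*uniformly over $S$, $\sigma$, $\beta$ and $n$.*

*(b) Fix $\beta,n$ with $(\alpha-2\beta)(n+1)\ge1$. There are $\sigma$ and $N=m^{2/\lambda^2+o(1)}$ such that every $P\in\mathcal P(m,c)$, in any dimension, has a base score for which RSCP+ has size at most $1+o(1)$.*

*(c) Another valid method, using $N=m^{1/\lambda^2+o(1)}$ independent Gaussian samples per example, achieves the conclusion of (b).*

*Proof of (a).* Let $m_0=K\lfloor m/K\rfloor$. Take the uniform distribution on $x_i=\Delta e_i/\sqrt2$, $i\le m_0$, with equally many points in each class. Put $m'=\lceil m/\log m\rceil$.

Condition on $\tau$, and define

$$A_k=\{i:y_i=k,\ S_{\rm RS}(x_i,k)\le\tau+b\},\qquad E_k=\{i:S_{\rm RS}(x_i,k)>\Psi_r(\tau+b)\}.$$

We claim that, for large $m$,

$$\mathbb P[k\in C(x_{n+1})\mid\tau]\ge(1-\beta)\,\frac{K(|A_k|-m')}{m_0}. \tag{4}$$

The right side is at most one. If $\Psi_r(\tau+b)\ge1-b$, then $C=[K]$ and (4) holds.

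Otherwise set $z=\Phi^{-1}(\tau+b)$ and $t=\Phi^{-1}(1-b)$, so that $-t\le z<z+r\le t$. From $b=\Phi(-t)\le\frac12e^{-t^2/2}$ and $\beta<1/2$ we get $t^2\le\log N$. Thus $\sqrt{2\log m'}-\lambda t\to\infty$, and Lemma A.2 shows that $|A_k|<m'$ or $|E_k|<m'$.

In the first case (4) is trivial. In the second, Hoeffding's inequality gives $\mathbb P[k\in C(x_i)\mid\tau]\ge1-\beta$ for every $i\notin E_k$. The left side of (4) is then at least $(1-\beta)(1-m'/m_0)$, which suffices because $|A_k|\le m_0/K$.

Clean conformal coverage and Hoeffding's inequality give

$$\frac1{m_0}\mathbb E\sum_k|A_k|=\mathbb P[S_{\rm RS}(x_{n+1},y_{n+1})\le\tau+b]\ge(1-\alpha+2\beta)-\beta.$$

Sum (4) over $k$, take expectations, and use $(1-\beta)(1-\alpha+\beta)\ge1-\alpha$. ∎

*Proof of (b).* Put $t_0=\sqrt{2\log m}$ and $v=(t_0+1)/\lambda$. Choose $\sigma$ so that $r=2v$. Then

$$\frac{\Delta}{\sqrt2\sigma}=(\lambda+1)v=t_0+1+v,$$

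which is at most $2t_0$ for large $m$. Lemma A.3 gives a classifier $g$ with noisy error

$$e_*=\mathbb P[g(X+\delta)\ne Y]\le e^{-(v+1)^2/2}.$$

Let $u=\Phi(-v)=m^{-1/\lambda^2+o(1)}$. Then $e_*/u\to0$ and $\Psi_r(u)=1-u$.

Use $S(x,k)=\mathbf 1\{g(x)\ne k\}$ and $N=\lceil9\log(1/\beta)/(2u^2)\rceil$, so that $b\le u/3$. By Markov's inequality, all $n+1$ true-label scores are at most $u/3$, except with probability $3(n+1)e_*/u=o(1)$. On this event $\Psi_r(\tau+b)\le1-u$, while every wrong label has $\hat S-b\ge1-2u/3$. So all wrong labels are excluded. ∎

*Proof of (c).* Keep $\sigma$ and $u$, and set $N=\lceil\log(1/\beta)/u\rceil$. The base model is a classifier. A calibration example *fails* if any of its $N$ noisy copies is misclassified. Let $C_0(x)$ be the set of labels predicted on $N$ noisy copies of $x$. If $F$ calibration examples fail, return

$$C(x)=\begin{cases}C_0(x),&F+1\le(\alpha-\beta)(n+1),\\ [K],&\text{otherwise.}\end{cases} \tag{5}$$

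Take any classifier, and let $q$ be its noisy error at $(x,y)$. If $q\ge u$, the example fails with probability at least $1-\beta$. If $q<u$, then by (2) the noisy error at $\tilde x$ is at most $1-u$, so $\mathbb P[y\notin C_0(\tilde x)]\le(1-u)^N\le\beta$. Lemma A.4 gives validity.

With the classifier $g$ from (b), all forward passes are correct except with probability $(n+1)Ne_*=o(1)$. The output is then the correct singleton. ∎

**Remark.** The method in (c) is an extreme case of the binarization in BinCP (Zargarbashi & Bojchevski, 2025). What is new here is its exponent, which we now show is nearly optimal.

## 4 Challenge 2: the best independent noise

One might hope to escape Theorem 1 by changing the noise, or by letting the predictor see the input and the noise vectors. We allow all of this.

An *independent-noise method* uses a base model $f:\mathbb R^d\to\{0,1\}^w$ as follows.

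- Calibration is an arbitrary randomized algorithm making at most $M$ adaptive queries.
- On test input $x$, the method independently draws $Z_j\sim\kappa_j(x,\cdot)$ for $j=1,\dots,N$. The kernels $\kappa_j$ are arbitrary, but do not depend on $f$ or on calibration.
- The output is any randomized function of $x$, the calibration transcript and the pairs $(Z_j,f(Z_j))$.

Write $Q=M+N$. With finite-precision scores and a fixed noise level, this class contains RSCP+ and the later methods cited in Sec. 1. It also contains deterministic nonadaptive queries. Selecting among $s$ noise levels is covered by sampling from all of them, which multiplies $N$ by $s$.

**Theorem 2.** *Let $c>1$, $0<\eta<1/20$, $0<\theta\le1/2$ and $d\ge8\theta^{-2}\log(m/\eta)$. Put*

$$\gamma=\frac{1-\theta}{(1+\theta)c^2},\qquad B=\frac{\eta^5m}{w^2Q^4}.$$

*Suppose a valid independent-noise method on $\mathbb R^d$ satisfies*

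$$8n^2Q^2\le\gamma\eta^3B^\gamma. \tag{6}$$

*Then some $P\in\mathcal P(m,c)$, supported in the ball of radius $2\Delta$, has*

$$\mathrm{Size}(P,f)\ge(1-\alpha-18\eta)K\qquad\text{for every base model }f.$$

**Key idea.** A location queried by only a few inputs can be overwritten without calibration noticing, so a valid method cannot rely on it. The remaining locations are widely shared. By independence, one small random sample of them simulates the predictor at all inputs. That sample has too few bits to describe $m$ random labeled points.

*Proof of Theorem 2.* Note that (6) implies $B\ge B^\gamma\ge8n$.

**Step 1: random data.** Let $\mu=\mathcal N\big(0,\frac{\Delta^2}{2d(1-\theta)}I\big)$. Call $(X,\tilde X)$ a *correlated pair* if it is jointly Gaussian with marginals $\mu$ and independent coordinate pairs of correlation $1-\gamma$. Write $\mu_x$ for the law of $\tilde X$ given $X=x$.

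Draw $D=((X_i,Y_i))_{i\le m}$ i.i.d. from $\mu\otimes\mathrm{Unif}[K]$, and let $P_D$ be uniform on $D$. The standard bounds

$$\mathbb P[\chi^2_d\le(1-\theta)d]\le e^{-d\theta^2/4},\qquad \mathbb P[\chi^2_d\ge(1+\theta)d]\le e^{-d\theta^2/8}$$

have two consequences. With probability at least $1-2\eta$, the $X_i$ are $\Delta$-separated and have norm at most $2\Delta$. Also, a correlated pair has $\|\tilde X-X\|_2\le\epsilon$ with probability at least $1-\eta$.

**Step 2: a nearly optimal model.** Let $\mathcal F$ be the countable family of models that are constant on each of finitely many half-open dyadic cubes and on the complement of their union.

For fixed $D$, the infimum of the size over $\mathcal F$ equals the infimum over all models. Indeed, summing the laws of all queries over the finitely many answer strings gives a finite measure. Any model agrees with a member of $\mathcal F$ outside a set of arbitrarily small measure.

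We can therefore measurably choose $f_D\in\mathcal F$ whose size is within $\eta K$ of the infimum.

**Step 3: heavy and light queries.** Put $\bar\kappa=\frac1N\sum_j\kappa_j$ and $\nu=\int\bar\kappa(x,\cdot)\,d\mu(x)$. The Lebesgue decomposition for kernels gives a jointly measurable $\rho(x,z)\in[0,\infty]$ such that, for every $x$,

$$\bar\kappa(x,dz)=\rho(x,z)\,\nu(dz)\ \text{ on }\{\rho(x,\cdot)<\infty\},\qquad \nu\{\rho(x,\cdot)=\infty\}=0.$$

Call $z$ *heavy for $x$* if $\rho(x,z)>B$, and *light* otherwise.

For $h\in\mathcal F$, the *hybrid run* at $x$ calibrates with $(P_D,f_D)$, answers light test queries by $f_D$, and answers heavy test queries by $h$. Define

$$v_D(x,k)=\inf_{h\in\mathcal F}\mathbb P[k\in C(x)\text{ in the hybrid run}].$$

Let $I\in[m]$ and $k\in[K]$ be independent and uniform, and let $\tilde X_I\sim\mu_{X_I}$. Set

$$v_1=\mathbb E\,v_D(\tilde X_I,Y_I),\qquad v_0=\mathbb E\,v_D(X_I,k).$$

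**Step 4: comparison.** Validity forces $v_1\ge1-\alpha-5\eta$ (Lemma B.2). Independence forces $v_0\ge v_1-10\eta$ (Lemma B.3). Taking $h=f_D$ shows $\mathbb E\,\mathrm{Size}(P_D,f_D)\ge Kv_0$. Hence

$$\mathbb E\inf_f\mathrm{Size}(P_D,f)\ge(1-\alpha-16\eta)K.$$

The exceptional data sets in Step 1 contribute at most $2\eta K$. Some remaining data set therefore proves the theorem. ∎

**Corollary 3.** *Fix $\eta_0\in(0,1)$. Suppose a valid independent-noise method achieves $\inf_f\mathrm{Size}(P,f)\le(1-\alpha-\eta_0)K$ for every $P\in\mathcal P(m,c)$ on $\mathbb R^d$.*

*(a) If $c>1$ is fixed, $m\to\infty$, $d/\log m\to\infty$ and $n,w=m^{o(1)}$, then*

$$Q\ge m^{1/(2c^2+4)-o(1)}.$$

*(b) If $d\ge2$ and the method achieves this for every $m$, then $c^2=\Omega\big(d/\log(nQwd)\big)$.*

*Proof of Corollary 3.* Take $\eta=\eta_0/20$. Then (6) must fail, so

$$8n^2Q^{2+4\gamma}>\gamma\eta^3(\eta^5m/w^2)^\gamma.$$

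For (a), choose $\theta=\sqrt{8\log(m/\eta)/d}\to0$. Then $\gamma/(2+4\gamma)\to1/(2c^2+4)$.

For (b), we may assume that $d$ is large and $c^2\le d$. Choose $\theta=1/2$ and $m=\lfloor\eta e^{d/32}\rfloor$, so $\gamma=1/(3c^2)$. Taking logarithms gives $d/c^2=O(\log(nQwd))$. ∎

**Remark.** The dependence on $d/c^2$ in (b) is tight. Suppose the classes are at distance at least $c\epsilon$ with $c\ge4$, and take $\sigma=\Delta/(4\sqrt d)$. The nearest-class rule has noisy error at most $\mathbb P[\chi_d^2\ge4d]\le e^{-d/2}$. As $d\to\infty$, this is $o(u)$ for $u=\Phi(-2\sqrt d/c)$. The proof of Theorem 1(b) then gives size at most $1+o(1)$ with $N=e^{O(1+d/c^2)}$.

**Summary.** For fixed $n$ and $c\ge2$, in high dimension and with the best possible training, the worst-case budgets have the following exponents.

| Method | Exponent of $m$ | As $c\to\infty$ |
|---|---|---|
| RSCP+ | exactly $2/(\sqrt2c-1)^2$ | $\sim1/c^2$ |
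| Gaussian noise with rule (5) | at most $1/(\sqrt2c-1)^2$ | $\sim1/(2c^2)$ |
| Any independent noise, $w=m^{o(1)}$ | at least $1/(2c^2+4)$ | $\sim1/(2c^2)$ |

## 5 Challenge 3: going beyond independence

**Key idea.** Train the base score to store an error-correcting encoding of a robust predictor. Calibration checks the encoding, and prediction decodes one entry from it. We use the two-query decoder of the Hadamard code (see Katz & Trevisan, 2000) and the linearity test of Blum, Luby & Rubinfeld (1993), with the Fourier analysis of Bellare et al. (1996). Inequality (2) transfers the check from the clean input to the perturbed one.

Fix $R,\zeta>0$. Take the grid cubes of diameter $\zeta/2$ that meet the ball of radius $R+\epsilon+\zeta$. Together with the rest of $\mathbb R^d$, they form a partition into $L$ *cells*. Write $j(x)$ for the cell containing $x$.

**Theorem 4.** *Let $0<\beta\le\alpha/4$ and $n\ge\beta^{-2}\log(1/\beta)$. There is a valid method with the following property. Suppose $P$ is supported in the ball of radius $R$, and a set-valued map $C^*$ satisfies*

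$$\mathbb P\big[Y\in C^*(x')\text{ for all }x'\text{ with }\|x'-X\|_2\le\epsilon+\zeta\big]\ge1-\alpha+4\beta.$$

*Then some base model gives $\mathbb P[C(x)\subseteq C^*(x)]\ge1-2\beta$ for every input $x$. The method can be chosen in either of two forms.*

*(a) Prediction uses two forward passes, and calibration uses $O_\beta(1)$ per example. Every query is marginally $\mathcal N(x,\epsilon^2I)$ around its input $x$.*

*(b) The total number of passes is $(n+K)\,\mathrm{polylog}(KL/\beta)$, and the base model is a table of $\mathrm{poly}(KL)$ bits.*

*Proof of (a).* Set $\sigma=\epsilon$. Choose $u>0$ with $\Psi_1(2u)\le\beta/4$, so $u\le\beta/8$. Put $J=\lceil\log(1/\beta)/u\rceil$ and $\xi=\min\{u,\beta/(3J)\}$. The base score takes values in $\mathbb F_2$.

**Addresses.** Let $a(z)\in\mathbb F_2^L$ be the binary expansion of $\lfloor z_1/h\rfloor\bmod2^L$, where $h=2^{-L}\xi\sigma$.

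For $Z\sim\mathcal N(x,\sigma^2I)$, the law of $a(Z)$ is within total variation $\xi$ of uniform. Indeed, shifting the first coordinate by $ih$, for $0\le i<2^L$, changes the Gaussian law by at most $\xi$. Averaging over these shifts makes the address uniform.

So we can couple a uniform $g\in\mathbb F_2^L$ with $Z$ such that $\mathbb P[a(Z)\ne g]\le\xi$. Let $\Lambda_x(g)$ be the conditional law of $Z$ given $g$.

**Prediction.** Draw a uniform $g$, then $Z_1\sim\Lambda_x(g)$ and $Z_2\sim\Lambda_x(g+e_{j(x)})$. Set

$$C_0(x)=\{k:S(Z_1,k)=S(Z_2,k)\}.$$

**Calibration.** Let $V_x$ be the span of the $e_j$ over cells that meet the closed $\epsilon$-ball around $x$. One round at $(x,y)$ draws independent uniform $g,g'\in\mathbb F_2^L$ and $v\in V_x$. It evaluates $S(\cdot,y)$ at conditionally independent draws from $\Lambda_x(g)$, $\Lambda_x(g')$ and $\Lambda_x(g+g'+v)$. The round rejects if the three bits sum to one.

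An example fails if any of $J$ independent rounds rejects. The output is given by (5). Every requested address is marginally uniform, so every query is marginally Gaussian.

**Validity.** Fix any score and any $(x,y)$. Let $q$ be the rejection probability of one round. If $q\ge u$, the example fails with probability at least $1-\beta$.

Otherwise put $H(g)=\mathbb E_{Z\sim\Lambda_x(g)}(-1)^{S(Z,y)}$. Fourier expansion gives

$$1-2q=\mathbb E\,H(g)H(g')H(g+g'+v)=\sum_{s\perp V_x}\hat H(s)^3.$$

Since $\sum_s\hat H(s)^2\le1$ and $1-2q>0$, some $s\perp V_x$ has $\hat H(s)\ge1-2q$. The set

$$\{z:S(z,y)\ne\langle s,a(z)\rangle\}$$

therefore has Gaussian measure at most $q+\xi\le2u$ around $x$. By (2), it has measure at most $\beta/4$ around any admissible $\tilde x$. Except with probability $\beta/2+2\xi\le\beta$, the test queries at $\tilde x$ then satisfy

$$S(Z_1,y)+S(Z_2,y)=\langle s,e_{j(\tilde x)}\rangle=0.$$

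Lemma A.4 gives validity.

**Efficiency.** Define $s_k\in\mathbb F_2^L$ by setting $s_k(j)=0$ exactly when $k\in C^*(x')$ throughout cell $j$. Use $S(z,k)=\langle s_k,a(z)\rangle$. Then $C_0(x)\subseteq C^*(x)$, except with probability $2\xi\le\beta$.

If $C^*$ covers a support point $(x,y)$ at radius $\epsilon+\zeta$, then $s_y\perp V_x$. Such an example fails only through an address mismatch, which has probability at most $3J\xi\le\beta$. Hence $\mathbb EF\le(\alpha-3\beta)n$.

By Hoeffding's inequality, $F\le(\alpha-2\beta)n$ except with probability $e^{-2n\beta^2}\le\beta$. Since $\beta n\ge1$, rule (5) then returns $C_0$. ∎

Part (b) is proved in Appendix C.

**Remark.** Fix $c>1$ and apply Theorem 4 to the hard data of Theorem 2, with $R=2\Delta$ and $\zeta=(\Delta-\epsilon)/2$. Let $C^*$ return the labels of the support points within $\epsilon+\zeta$. Part (a) gives size at most $1+2K\beta$ with a constant total budget, but its score has $2^L$ addresses. When $d=O(\log m)$, a volume bound gives $L=\mathrm{poly}(m)$. For fixed $K$ and $n$, part (b) then uses a polynomial-size model and $\mathrm{polylog}(m)$ passes, while independent noise needs $m^{\Omega(1/c^2)}$.

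## 6 Conclusion

Changing the base score can greatly improve RSCP+, but there is a sharp worst-case limit. On $m$ separated points with $c\ge2$, its sample exponent is $2/(\sqrt2c-1)^2$. Within independent-noise methods, that exponent can be halved, and for large $c$ essentially no further. Correlated queries remove the barrier when the model is built for them.

The lower bounds concern worst-case data and make no prediction for a particular image benchmark. Theorem 4 is an existence result rather than a practical training method. For fixed $c$, the gap between $1/(2c^2+4)$ and $1/(\sqrt2c-1)^2$ remains open.

## References

- A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. ICLR, 2024.
- S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
- L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC, 1991.
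- M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, M. Sudan. Linearity testing in characteristic two. IEEE Trans. Inf. Theory, 1996.
- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.
- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- I. Dinur. The PCP theorem by gap amplification. JACM, 2007.
- R. Ettedgui et al. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
- Y. Gao, H. Rosenberg, K. Fawaz, S. Jha, J. Hsu. Analyzing accuracy loss in randomized smoothing defenses. arXiv:2003.01595, 2020.
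- A. Gendler, T.-W. Weng, L. Daniel, Y. Romano. Adversarially robust conformal prediction. ICLR, 2022.
- G. Głuch, R. Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. arXiv:1912.07561, 2019.
- J.-P. Kahane. Sur le chaos multiplicatif. Ann. Sci. Math. Québec, 1985.
- J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.
- R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.
- E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- A. Pal, J. Sulam. Understanding noise-augmented training for randomized smoothing. arXiv:2305.04746, 2023.
- R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS, 2019.
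- S. Saremi, R. Srivastava. Provable robust classification via learned smoothed densities. arXiv:2005.04504, 2020.
- D. Slepian. The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J., 1962.
- G. Yan, Y. Romano, T.-W. Weng. Provably robust conformal prediction with improved efficiency. ICLR, 2024.
- G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.
- S. Zargarbashi, M. Akhondzadeh, A. Bojchevski. Robust yet efficient conformal prediction sets. ICML, 2024.
- S. Zargarbashi, M. Akhondzadeh, A. Bojchevski. One sample is enough to make conformal prediction robust. NeurIPS, 2025.
- S. Zargarbashi, A. Bojchevski. Robust conformal prediction with a single binary certificate. ICLR, 2025.

# Appendix

## A Further discussion on RSCP+ in Sec. 3

### A.1 When noise hides a simplex vertex

For an index set $A$ of size $m'\ge8$, let $M_a^A$ be the uniform mixture of $\mathcal N(ae_i,I)$ over $i\in A$. Put $t_0=\sqrt{2\log m'}\ge2$. The first lemma is a standard truncated second-moment calculation.

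**Lemma A.1.** *For $0\le a\le t_0$,*

$$\mathrm{TV}(M_a^A,\mathcal N(0,I))\le\min(a,1)\,e^{-(t_0-a)^2/4}.$$

*Proof.* The likelihood ratio at a standard Gaussian vector $G$ is $W=\frac1{m'}\sum_{i\in A}e^{aG_i-a^2/2}$. It has mean one and variance $(e^{a^2}-1)/m'$.

If $a\le t_0/2$, then

$$\tfrac12\mathbb E|W-1|\le\min(a,1)\,e^{a^2/2-t_0^2/4}\le\min(a,1)\,e^{-(t_0-a)^2/4}.$$

If $a>t_0/2$, then $a>1$. Let $W'$ keep only the terms with $G_i\le t_0$. We have

$$\mathbb E(W-W')=\Phi(a-t_0)\le\tfrac12e^{-(t_0-a)^2/2},\qquad \operatorname{Var}W'\le\frac{e^{a^2}\Phi(t_0-2a)}{m'}\le e^{-(t_0-a)^2}.$$

Now use $\mathbb E|W-1|\le2\mathbb E(W-W')+\sqrt{\operatorname{Var}W'}$. ∎

**Lemma A.2.** *Let $c\ge2$, $x_i=\Delta e_i/\sqrt2$, $r=\epsilon/\sigma$ and $-t\le z<z+r\le t$. Suppose that, for some base score and label $k$, at least $m'$ indices have $S_{\rm RS}(x_i,k)\le\Phi(z)$ and at least $m'$ have $S_{\rm RS}(x_i,k)\ge\Phi(z+r)$. Then $t_0-\lambda t$ is at most a constant depending only on $c$.*

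*Proof.* Choose sets $A,E$ of $m'$ indices of the two kinds. Rescale so that $\sigma=1$. The points then have norm $a=(\lambda+1)r/2$. We move both groups toward the origin until they become indistinguishable. Put

$$g=\min(r/2,1),\qquad h=r/2-g,\qquad a'=a-h=\lambda r/2+g.$$

By (2), the mean of $S(\cdot,k)$ is at most $\Phi(z+h)$ under $M^A_{a'}$, and at least $\Phi(z+r-h)$ under $M^E_{a'}$.

Let $v=t-r/2\ge0$. The interval $[z+h,z+r-h]$ has length $2g$ and lies in $[-v-1,v+1]$. Therefore

$$\mathrm{TV}(M^A_{a'},M^E_{a'})\ge\frac{2g}{\sqrt{2\pi}}\,e^{-(v+1)^2/2}.$$

Write $t_0-\lambda t=1+\sqrt2(1+\Gamma)$. We may assume $\Gamma\ge0$. Since $\lambda\ge\sqrt2$,

$$t_0-a'=(t_0-\lambda t)+\lambda v-g\ge\sqrt2(v+1+\Gamma).$$

Also $\min(a',1)\le(\lambda+1)g$. Lemma A.1 and the triangle inequality give

$$\mathrm{TV}(M^A_{a'},M^E_{a'})\le2(\lambda+1)g\,e^{-(v+1+\Gamma)^2/2}.$$

Comparing the two bounds yields $e^{\Gamma^2/2}\le\sqrt{2\pi}(\lambda+1)$. ∎

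### A.2 The simplex is the hardest configuration to decode

The next proof combines Gaussian interpolation (Slepian, 1962; Kahane, 1985) with the classical error bound for orthogonal signals.

**Lemma A.3.** *Let $P\in\mathcal P(m,c)$, $t_0=\sqrt{2\log m}$ and $a=\Delta/(\sqrt2\sigma)\in[t_0,2t_0]$. Some classifier has noisy error at most $e^{-(a-t_0)^2/2}$.*

*Proof.* Rescale so that $\sigma=1$, and let $p_i>0$ be the mass of $x_i$. The best probability of identifying $i$ from $x_i+\delta$ is

$$\mathbb E\max_iU_i,\qquad U_i=p_ie^{G_i-\Sigma_{ii}/2},$$

where $G\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is the Gram matrix of the points.

Interpolate linearly from the Gram matrix of the points $ae_i$ to that of the $x_i$. By separation, the squared distances have derivatives $\dot D_{ij}=\dot\Sigma_{ii}+\dot\Sigma_{jj}-2\dot\Sigma_{ij}\ge0$.

For $H(u)=\|u\|_q$ with $q\ge2$, homogeneity gives $\sum_ju_j\partial_{ij}H=0$. On the positive orthant, $\partial_{ij}H\le0$ for $i\ne j$. Gaussian integration by parts shows that the derivative of $\mathbb EH(U)$ is

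$$\frac12\sum_{i,j}\dot\Sigma_{ij}\,\mathbb E[U_iU_j\partial_{ij}H]=-\frac14\sum_{i\ne j}\dot D_{ij}\,\mathbb E[U_iU_j\partial_{ij}H]\ge0.$$

Letting $q\to\infty$ reduces the claim to the points $ae_i$, with the same weights.

For those points, choose the largest coordinate. Given that the true coordinate equals $v$, the error probability is at most

$$\min\{1,m\Phi(-v)\}\le e^{-(a-t_0)(v-t_0)}.$$

For $v<t_0$ the right side is at least one. For $v\ge t_0$, use $m\Phi(-v)\le e^{-t_0(v-t_0)}$ and $a-t_0\le t_0$. Averaging over $v\sim\mathcal N(a,1)$ gives $e^{-(a-t_0)^2/2}$. ∎

### A.3 Calibration by pass/fail checks

This lemma is a binary instance of conformal risk control (Angelopoulos et al., 2024).

**Lemma A.4.** *Suppose a randomized check is run independently on each calibration example, and $C_0$ uses fresh randomness. Suppose that every $(x,y)$ satisfies at least one of the following:*

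- *the check fails with probability at least $1-\beta$;*
- *$\mathbb P[y\notin C_0(\tilde x)]\le\beta$ whenever $\|\tilde x-x\|_2\le\epsilon$.*

*Then rule (5) satisfies (1).*

*Proof.* Imagine also checking the clean test example. In both cases, the probability that $C_0$ misses is at most $\beta$ plus the probability that this check fails.

Let $F'$ count the failures among all $n+1$ examples. The miscoverage is at most

$$\beta+\mathbb P[\text{the test check fails and }F'\le(\alpha-\beta)(n+1)].$$

Given $F'$, exchangeability makes the test check fail with probability $F'/(n+1)$. So the last probability is at most $\alpha-\beta$. ∎

## B Further discussion on independent noise in Sec. 4

We keep the notation from the proof of Theorem 2. Set

$$\ell=\lceil n^2/\eta\rceil,\qquad p=\frac{\eta}{Q\ell}.$$

### B.1 Heavy queries are hard to anticipate

**Lemma B.1.** *There are jointly measurable sets $R(x,\tilde x)\subseteq\mathbb R^d$ such that:*

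1. *Every point of $R(x,\tilde x)$ is heavy for $\tilde x$.*
2. *For all $x$ and $z$, $\mathbb P_{\tilde X\sim\mu_x}[z\in R(x,\tilde X)]\le p$.*
3. *For a correlated pair, the probability that some test query at $\tilde X$ is heavy but lies outside $R(X,\tilde X)$ is at most $\eta$.*

*Proof.* For $i\ge0$, let $H_{z,i}=\{x':\rho(x',z)>2^iB\}$. Put $z\in R(x,\tilde x)$ if, for some $i$,

$$\tilde x\in H_{z,i}\quad\text{and}\quad\mu_x(H_{z,i})\le p.$$

Property 1 is immediate. Property 2 holds because the sets $H_{z,i}$ decrease in $i$.

By the definition of $\nu$, we have $\int\rho(x,z)\,d\mu(x)\le1$ for $\nu$-almost every $z$. For these $z$, $\mu(H_{z,i})\le(2^iB)^{-1}$. Draw $Z\sim\bar\kappa(\tilde X,\cdot)$. Its marginal law is $\nu$, so the exceptional $z$ can be ignored.

If $\rho(\tilde X,Z)=\infty$, then $\tilde X$ lies in every $H_{Z,i}$. Since $\mu_X\ll\mu$, we also have $\mu_X(H_{Z,i})\to0$. Thus $Z\in R(X,\tilde X)$.

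For finite values of $\rho$, we use Gaussian hypercontractivity (Nelson, 1973). For every Borel set $H$, it gives

$$\mathbb E\,\mu_X(H)^2\le\mu(H)^{2/(1+(1-\gamma)^2)}\le\mu(H)^{1+\gamma}.$$

Consequently,

$$\mathbb P[\tilde X\in H,\ \mu_X(H)>p]\le\mu(H)^{1+\gamma}/p.$$

If $2^iB<\rho(\tilde X,Z)\le2^{i+1}B$ and $Z\notin R(X,\tilde X)$, then $\tilde X\in H_{Z,i}$ and $\mu_X(H_{Z,i})>p$. Integrating against $\nu$, this case has probability at most $2^{i+1}B\,(2^iB)^{-1-\gamma}/p$.

Sum over $i$, using $1-2^{-\gamma}\ge\gamma/2$. Since $\sum_j\kappa_j=N\bar\kappa$, a union bound over the test queries gives

$$\frac{4NB^{-\gamma}}{\gamma p}\le\frac{8n^2Q^2B^{-\gamma}}{\gamma\eta^2}\le\eta,$$

where the last step is (6). ∎

### B.2 A valid method must tolerate overwritten heavy queries

**Lemma B.2.** $v_1\ge1-\alpha-5\eta$.

*Proof.* Given $D$, draw independent uniform indices $I_1,\dots,I_\ell\in[m]$. For each slot $a\le\ell$, independently draw $\tilde X_a\sim\mu_{X_{I_a}}$. Let $h_a$ be the first member of $\mathcal F$ that attains $v_D(\tilde X_a,Y_{I_a})$ within $\eta$, and put $R_a=R(X_{I_a},\tilde X_a)$.

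Construct a new instance as follows.

- The distribution is uniform on the list $((X_{I_a},Y_{I_a}))_{a\le\ell}$.
- The model equals $h_a$ on $R_a$, with the smallest $a$ taking priority. Elsewhere it equals $f_D$.
- The attack chooses uniformly among the slots $a$ that hold the given example. It returns $\tilde X_a$ if this is within distance $\epsilon$, and otherwise makes no change.

Validity applies to each realization of this instance. So the coverage averaged over the construction is at least $1-\alpha$.

Generate the $n+1$ examples by drawing slots, and let $a$ be the test slot. The slots are distinct except with probability $n(n+1)/(2\ell)\le\eta$. Given $D$ and distinct slots, the calibration examples are i.i.d. from $P_D$ and independent of $(I_a,\tilde X_a)$.

Consider an ideal run on these examples. It calibrates with $f_D$ and predicts at $\tilde X_a$, answering light queries by $f_D$ and heavy queries by $h_a$. Given distinct slots, this is the hybrid run. Its overall coverage is therefore at most $v_1+2\eta$.

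Couple the real and ideal runs using the same randomness. They agree unless one of three events occurs.

1. The perturbation exceeds $\epsilon$. This has probability at most $\eta$ by Step 1.
2. An ideal calibration query lies in some $R_{a'}$, or an ideal test query lies in some $R_{a'}$ with $a'\ne a$. Given $D$, the indices and the slots, each such query is independent of $\tilde X_{a'}$. Property 2 bounds the probability by $Q\ell p=\eta$.
3. A heavy test query lies outside $R_a$. Property 3 bounds the probability by $\eta$.

By property 1, light test queries never lie in $R_a$, so there is no other source of disagreement. Thus $1-\alpha\le v_1+5\eta$. ∎

### B.3 Independent light queries carry little information

**Lemma B.3.** $v_1-v_0\le10\eta$.

*Proof.* We first build a short sketch from which $v_D$ can be estimated. We then show that it cannot distinguish the two distributions defining $v_1$ and $v_0$.

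**The sketch.** Put $T=\lceil wN/\eta^2\rceil$ and $J=\lceil N^2B/\eta\rceil$. Make $T$ independent replicates. Each consists of:

- one calibration run with $(P_D,f_D)$;
- for each $j\le N$, a list of $J$ independent draws from $\nu$, each with a uniform mark in $[0,1]$ and its value under $f_D$.

Let $\omega$ contain all calibration indices, seeds, sampled locations and marks. It is independent of $D$. The sketch is determined by $\omega$, the at most $Tn$ examples used in calibration, and the string $\mathcal A$ of model answers. Pad $\mathcal A$ to a fixed length. That length is at most

$$wT(M+NJ)\le wTQJ\le\frac{4w^2Q^4B}{\eta^3}=4\eta^2m$$

bits. Since $n\le B/8$, we also have $Tn\le\eta m$.

**Estimating $v_D$.** Fix $D$, $x$ and $k$. In a test run at $x$, let $\Pi$ record the indices and locations of the heavy queries. Given $\Pi$, the remaining queries are independent, with laws $\kappa_j(x,\cdot\mid\text{light})$. This is where we use independence.

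Let $G(\Pi,\mathbf a)$ be the conditional probability of including $k$ when the heavy queries receive answers $\mathbf a$ and all other queries use $f_D$. There are at most $2^{wN}$ choices of $\mathbf a$, and

$$v_D(x,k)=\inf_{h\in\mathcal F}\mathbb E_\Pi\,G(\Pi,h(\Pi)).$$

The light part of $\kappa_j(x,\cdot)$ has some mass $\pi_j$, and density at most $NB$ with respect to $\nu$. In list $j$ of a replicate, accept the first point whose mark is below this density divided by $NB$. Conditional on success, that point has law $\kappa_j(x,\cdot\mid\text{light})$. The failure probability is at most $e^{-J\pi_j/(NB)}$.

Each replicate now gives an estimate of $G(\Pi,\mathbf a)$. Feed the output rule its transcript, its accepted points and answers in the light positions, and $(\Pi,\mathbf a)$ in the heavy positions. Record the inclusion probability, or zero if a required point is missing. Let $\hat G$ be the average over replicates.

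Position $j$ is required with probability $\pi_j$. Averaged over $\Pi$, the largest bias over $\mathbf a$ is therefore at most

$$\sum_j\pi_je^{-J\pi_j/(NB)}\le\frac{N^2B}{J}\le\eta.$$

For fixed $\Pi$, Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E_\omega\max_{\mathbf a}|\hat G-\mathbb E_\omega\hat G|\le\sqrt{\frac{\log(2^{wN+1})}{2T}}\le\eta.$$

Define $\hat v(x,k)=\inf_{h\in\mathcal F}\mathbb E_\Pi\hat G(\Pi,h(\Pi))\in[0,1]$. This depends on $D$ only through the sketch, and

$$\mathbb E_\omega|\hat v(x,k)-v_D(x,k)|\le\mathbb E_\Pi\mathbb E_\omega\max_{\mathbf a}|\hat G-G|\le2\eta. \tag{7}$$

**Hiding $m$ bits.** Independently for each $i\le m$, draw a correlated pair $(V_i,W_i)$, two uniform labels $k_i,k_i'$ and a uniform sign $\xi_i$. Generate $D$ by

$$(X_i,Y_i)=\begin{cases}(V_i,k_i),&\xi_i=1,\\ (W_i,k_i'),&\xi_i=-1.\end{cases}$$

This gives $D$ its required law. When $\xi_i=1$, the pair $(W_i,k_i)$ is a perturbed data point with its true label. When $\xi_i=-1$, it is a clean data point with an independent uniform label. Hence

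$$\frac{v_1-v_0}2=\frac1m\sum_i\mathbb E[\xi_i\,v_D(W_i,k_i)]. \tag{8}$$

By (7), replacing $v_D$ with $\hat v$ changes (8) by at most $2\eta$.

Now condition on $\omega$, on all pairs $(W_i,k_i)$, and on all variables at the indices used in calibration. Those indices contribute at most $Tn/m\le\eta$ to the average. The other signs remain independent and uniform, and each $\hat v(W_i,k_i)$ is a function of $\mathcal A$.

Under this conditioning, let $\mathcal I_i$ be the mutual information between such a sign and $\mathcal A$. Independence of the signs gives

$$\sum_i\mathcal I_i\le4\eta^2m\log2.$$

Pinsker's inequality gives $|\mathbb E[\xi_i\hat v(W_i,k_i)]|\le\sqrt{\mathcal I_i/2}$. By Cauchy–Schwarz, these indices contribute at most $\eta\sqrt{2\log2}\le2\eta$ to the average. So (8) is at most $5\eta$. ∎

## C Further discussion on correlated queries in Sec. 5

*Proof of Theorem 4(b).* We use two published results.

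**Local decoding** (Babai et al., 1991; Arora & Barak, 2009, Ch. 19). For some constant $\delta_0>0$, there are binary linear codes that encode $s$ bits into $\mathrm{poly}(s)$ bits with the following property. From any word within relative distance $\delta_0$ of a codeword, each message bit can be recovered with probability at least $2/3$ using $\mathrm{polylog}(s)$ queries.

**Proofs of proximity** (Ben-Sasson et al., 2006; Dinur, 2007). For fixed $\delta_0$ and any Boolean circuit of size $s$, there is a verifier that reads $O(1)$ bits of an input word and of a proof of length $\mathrm{poly}(s)$. Every satisfying word has a proof that is always accepted. A word at relative distance more than $\delta_0$ from all satisfying words is rejected with probability at least $1/2$, whatever the proof.

By repetition, reduce both error probabilities to $\beta/K$.

**The method.** A message consists of bits $A(j,k)$ and $E(j,k)$ for all cells and labels. Call it *consistent* if $A(j,k)=1$ implies $E(j',k)=1$ for every cell $j'$ within distance $\epsilon$ of cell $j$. Because the code is linear, encodings of consistent messages are recognized by a circuit of size $\mathrm{poly}(KL)$.

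The method reads the model's outputs at fixed locations as a word and a proof for this circuit. The check at $(x,y)$ passes if the verifier accepts and $A(j(x),y)$ decodes to one. The set $C_0(x)$ contains the labels $k$ for which $E(j(x),k)$ decodes to one. The output is given by (5). The number of passes and the table size are as stated.

**Validity.** If the word is $\delta_0$-far from every consistent encoding, the check fails with probability at least $1-\beta$. Otherwise, fix a consistent message whose encoding is within $\delta_0$. If $A(j(x),y)=0$, the check again fails with probability at least $1-\beta$. If $A(j(x),y)=1$, consistency gives $E(j(\tilde x),y)=1$, so $C_0$ misses with probability at most $\beta$. Lemma A.4 applies.

**Efficiency.** Set $E(j,k)=1$ exactly when $k\in C^*(x')$ throughout cell $j$. Set $A(j,k)=1$ whenever consistency permits. Store the encoding and its proof.

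Then $C_0(x)\subseteq C^*(x)$ except with probability $\beta$. If $C^*$ covers a support point $(x,y)$ at radius $\epsilon+\zeta$, then $A(j(x),y)=1$, because all cells involved have diameter $\zeta/2$. Such an example fails with probability at most $\beta$. Thus $\mathbb EF\le(\alpha-3\beta)n$, and the Hoeffding bound from part (a) completes the proof. ∎
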